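# Learning Across Games and Nash Play: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Mengel's model of learning across games, two players learn both how to act and how to sort games into costly analogy classes. The main theorem says that for small reasoning costs all stable points induce approximate Nash play in every game. Its printed form, which asserts exact Nash play once noise vanishes, is false. We prove a corrected version by adding four inequalities. The result holds at every restpoint, stable or not. It differs from the printed one by an error proportional to the reasoning cost and by a lower bound on the ratio of the two noise rates. Examples show that the error is unavoidable and that the bound is sharp.

*JEL Classification:* C72, C73.

*Keywords:* Learning, Analogy Classes, Replicator Dynamics, Approximate Equilibrium.

## 1 Introduction

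A player who treats several games alike saves reasoning effort, but may act badly in some of them. If reasoning is cheap, one expects her to learn to single out any game in which she loses much. Mengel (2008) formalizes this in her Proposition 2: as noise vanishes, stable points of the learning dynamics induce Nash play in every game, provided reasoning costs lie below some threshold. We take this as her main theorem, since it concerns arbitrary sets of games and several of her other results rest on it. We write M2, M3, ... for her propositions.[^1]

Her argument moves the badly played game into an analogy class of its own. It has two gaps. First, it assumes that the player best responds in the new class, although that class may be visited so rarely that noise dominates learning. Second, it chooses the cost threshold below a payoff loss that depends on the restpoint, and hence on the cost itself.

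Both gaps lead to counterexamples, so **the theorem cannot be proved as printed**. Let $M$ be the number of actions and $\lambda$ the ratio of partition noise to action noise. We show the following.

- If $\lambda\ge 2M-3$, every restpoint induces approximate Nash play in every game, with an error linear in cost and noise. For small costs, limit play that is pure is exactly Nash.
- If $\lambda<2M-3$, stable points can induce a strictly dominated action with probability tending to one, however small the cost.
- For every $\lambda$, an error proportional to the cost can remain when noise vanishes.

The proof of the first result keeps Mengel's idea of splitting a class. It uses only the restpoint equations, and needs neither stability nor optimal play in rarely visited classes.

Section 2 recalls the model and Section 3 states these results. Section 4 revisits Mengel's three results on equilibrium selection. Sections 5 and 6 discuss earlier work and conclude. The whole proof of the corrected theorem is Appendix A. The other appendices serve only the examples and Section 4.

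[^1]: Statements and numbering refer to the version of August 2008. We have not checked the wording of the 2012 journal version.

## 2 The Model

### 2.1 Games, Partitions, Payoffs

Two players face game $\gamma_j\in\Gamma=\{\gamma_1,\dots,\gamma_J\}$ with probability $f_j>0$. Player $i$ has the same $M_i$ actions in all games, and payoffs $\pi^i$. An *analogy class* is a nonempty set $g\subseteq\{1,\dots,J\}$. There are $L$ partitions $G$ of $\{1,\dots,J\}$, and $G(j)$ is the class of $G$ containing $j$. Using $G$ costs $\Xi(|G|)$, where $\Xi$ is strictly increasing with values in $[0,\xi)$.

The state of a player consists of a distribution $(q_G)$ over partitions and a mixed action $p_g$ for each class. We omit the player index when possible. Her *phenotypic play* in $\gamma_j$ is

$$\sigma_j(a)=\sum_G q_G\,p_{G(j)}(a).$$

Define the frequency-weighted payoffs

$$u_j(a)=f_j\,\pi^i(a,\sigma_j^{-i},\gamma_j),\qquad u_g=\sum_{j\in g}u_j,\qquad v_g=\sum_a p_g(a)u_g(a).$$

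We write $p_j,v_j$ for $p_{\{j\}},v_{\{j\}}$ and put $u_\varnothing=v_\varnothing=0$. The *loss* from action $a$ in $\gamma_j$ is

$$d_j(a)=\max_b u_j(b)-u_j(a).$$

Partition $G$ earns $V_G=\sum_{g\in G}v_g-\Xi(|G|)$. Finally, let $\bar V=\sum_Gq_GV_G$ and $Q_g=\sum_{G\ni g}q_G$.

### 2.2 Learning

For $\varepsilon,\lambda>0$, the state of each player follows

$$\dot p_g(a)=p_g(a)\,Q_g\,\big(u_g(a)-v_g\big)+\varepsilon\big(1-Mp_g(a)\big),\tag{1}$$

$$\dot q_G=q_G\,(V_G-\bar V)+\lambda\varepsilon\,(1-Lq_G).\tag{2}$$

These are Mengel's equations (5)–(6) under her Assumption A1, with $\varepsilon_0=\varepsilon$ and $\varepsilon_1=\lambda\varepsilon$. Her term $r_kS_{mk}$ is our $Q_g(u_g(a)-v_g)$.

Let $E^*$ be the set of limits of asymptotically stable restpoints as $\varepsilon\to0$. Proposition M2 asserts that there is $\bar\xi(\Gamma,f)>0$ such that, for $\xi<\bar\xi$, every point of $E^*$ induces a Nash equilibrium in every game.

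## 3 Results

### 3.1 Action Choices

**Proposition 1** *If $\lambda\ge 2M_i-3$, then at every restpoint of (1)–(2), for every game $\gamma_j$ and every action $a$ of player $i$,*

$$\sigma_j(a)\,\big(d_j(a)-2\xi\big)\le 2L(1+\lambda)\,\varepsilon .$$

**Proof.** Appendix A. ■

Summing over $a$ shows that player $i$ gains at most $2\big(\xi+M_iL(1+\lambda)\varepsilon\big)/f_j$ by deviating in $\gamma_j$. With two actions the hypothesis reads $\lambda\geq1$, which includes equal noise rates.

The reason is a cancellation. Let $G'$ be a partition that isolates game $j$. Action noise lowers its payoff by at most a multiple of $\varepsilon/q_{G'}$, which need not be small. But partition noise raises its growth rate by $\lambda\varepsilon/q_{G'}$. When $\lambda\ge2M-3$ the second term pays for the first, so $q_{G'}$ never has to be estimated.

Letting noise vanish gives the corrected form of M2.

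**Proposition 2** *Let $\lambda\ge2M_i-3$ for both players. There is $\bar\xi(\Gamma,f)>0$ such that the following holds for $\xi<\bar\xi$. At every limit of restpoints as $\varepsilon\to0$, and so at every point of $E^*$, play in each game $\gamma_j$ has the form*

$$(1-\alpha)\,\nu+\alpha\,\nu',\qquad 0\le\alpha\le\xi/\bar\xi,$$

*where $\nu$ is a Nash equilibrium of $\gamma_j$ and $\nu'$ is a pair of mixed actions. In particular, if play in $\gamma_j$ is pure, it is exactly Nash.*

**Proof.** Appendix A. ■

### 3.2 Two Examples

The examples show that both departures from M2 are necessary. Each has two games, so there is one fine and one coarse partition. Their costs differ by $c=\Xi(2)-\Xi(1)\in(0,\xi)$.

**Example I.** Both players have $M\ge2$ actions, $f_1=f_2=1/2$, and payoffs depend only on one's own action. The payoff vectors are

$$\gamma_1:\ (2,\,1,\,1,\dots,1),\qquad \gamma_2:\ (2,\,2+\eta,\,1,\dots,1).$$

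**Claim 1** *If $\lambda<2M-3$, there is $\eta\in(0,1)$ such that, for every $c>0$, some point of $E^*$ induces the strictly dominated action $1$ in $\gamma_2$ with probability one.*

**Proof.** Appendix B. ■

The fine partition is played badly because it is rarely used, and it is rarely used because it is played badly. Thus the bound $2M-3$ is sharp for every $M\ge2$.

**Example II.** For $n\ge2$ consider the constant-sum games

$$\gamma_1:\ \begin{array}{c|cc}&H&T\\\hline H&2,2&3,1\\T&1,3&2,2\end{array}\qquad\qquad \gamma_2:\ \begin{array}{c|cc}&H&T\\\hline H&n,1&1,n\\T&1,n&2,\,n-1\end{array}$$

In $\gamma_1$ the profile $(H,H)$ is a strict equilibrium. In the unique equilibrium of $\gamma_2$ both players choose $T$ with probability $\theta=1-1/n$.

**Claim 2** *Let $n=6$ and $f_1\le f_2$. For every $\lambda>0$ and all sufficiently small $c>0$, some point of $E^*$ induces $(H,H)$ in $\gamma_1$ and completely mixed play in $\gamma_2$, with $d_2(H)=c$ for both players.*

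**Proof.** Appendix B. ■

Play in $\gamma_2$ is then not Nash, so M2 fails for every $\lambda$. At this point the players mix between the two partitions. They are willing to do so only because the gain from telling the games apart equals its cost.

## 4 Extensions and Discussion

### 4.1 Destabilization of Strict Equilibria

Each game of Example II has a stable equilibrium when it is learned alone. For $\gamma_1$ this follows from strictness. For $\gamma_2$ the Jacobian at the restpoint has negative diagonal entries and off-diagonal entries of opposite signs.

Proposition M3(ii) therefore predicts an interval of ratios $f_1/f_2<1$ on which $(H,H)$ is never induced in $\gamma_1$, whatever the cost. Claim 2 refutes this too. Mengel's qualitative conclusion, that strict equilibria *can* be destabilized, is nevertheless correct.

**Claim 3** *In Example II let $n=2$ and $\lambda=1$. For any frequencies and all sufficiently small $\xi$, the set $E^*$ is empty.*

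**Proof.** Appendix C. ■

### 4.2 Stabilization

Mengel's two stabilization results need no restriction on $\lambda$.

**Proposition 3** *Let $J=2$ and let $\hat\sigma$ be a Nash equilibrium of both games. Suppose that either*

*(a) $\hat\sigma$ is strict in $\gamma_2$, or*

*(b) the games are $2\times2$, $\hat\sigma$ is completely mixed, and the average game $f_1\gamma_1+f_2\gamma_2$ has no pure equilibrium.*

*Then for all $\lambda,c>0$ some point of $E^*$ induces $\hat\sigma$ in both games.*

**Proof.** Appendix C. ■

Case (a) allows $\hat\sigma$ to use weakly dominated actions in $\gamma_1$, and gives M5(ii). Case (b) gives M4(ii) when $\gamma_1$ is a coordination game, $\gamma_2$ has no pure equilibrium and $f_1/f_2$ is small.[^2]

[^2]: The statement of M4(ii) asks for $f_1/f_2$ to be large, but its proof asks for it to be small.

## 5 Related Literature

The model, the splitting of a class and the stabilization of equilibria through the coarse partition are due to Mengel (2008). We know of no other proof or correction of her theorem.

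For a single game, Bauer, Broom and Alonso (2019, Lemma 3.5) read approximate optimality directly from the restpoint equation. Agarwal, Kakade, Lee and Mahajan (2021, Theorem 5.2) argue similarly for policy gradients with a logarithmic barrier, and their bound deteriorates when states are rarely visited. Our proof starts in the same way. What it adds is the cancellation between the two noise terms, which removes the probability of the rare partition. The passage from Proposition 1 to Proposition 2 is an elementary error bound in the spirit of Hoffman (1952).

Gale, Binmore and Samuelson (1995) showed that relative noise rates can sustain an outcome through poor play off the equilibrium path, as happens in Claim 1. The logic of Claim 2 recalls Grossman and Stiglitz (1980) on costly information. Jehiel and Weber (2025) find that mixing over partitions can be necessary in a different model of analogies. The stability computations use the gradient form of replicator dynamics (Hofbauer and Sigmund, 1998) and the cancellation of cross terms in constant-sum games (Hofbauer and Hopkins, 2005).

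## 6 Conclusions

Approximate Nash play in all games follows from the restpoint equations alone, provided players experiment enough with partitions. The exact requirement for a guarantee over all sets of games is $\lambda\ge2M-3$. Even then, mixed play can miss equilibrium by an amount proportional to the reasoning cost.

## A Appendix: Proofs from Section 3.1

**Proof of Proposition 1.** A coordinate equal to zero has positive derivative, so restpoints are interior. At a restpoint, (1) and (2) therefore give

$$u_g(a)-v_g=\frac{\varepsilon}{Q_g}\Big(M-\frac1{p_g(a)}\Big),\tag{3}$$

$$V_{G'}-V_G=\frac{\lambda\varepsilon}{q_G}-\frac{\lambda\varepsilon}{q_{G'}}.\tag{4}$$

We may assume $d:=d_j(a)>0$. Let $b\ne a$ be a best response in $\gamma_j$. Fix a partition $G$, and put $g=G(j)$ and $h=g\setminus\{j\}$. Let $G'$ arise from $G$ by splitting $g$ into $\{j\}$ and $h$, with $G'=G$ if $h$ is empty. Then

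$$\begin{aligned}
u_j(a)+d/2-v_j&\le (M-2)\,\varepsilon/q_{G'},\\
u_h(a)-v_h&\le (M-1)\,\varepsilon/q_{G'},\\
v_g-u_g(a)&\le \varepsilon/\big(q_G\,p_g(a)\big),\\
v_j+v_h-v_g-\xi&\le \lambda\varepsilon/q_G-\lambda\varepsilon/q_{G'}.
\end{aligned}$$

The first line averages (3) for $a$ and $b$ in class $\{j\}$, using $1/p_j(a)+1/p_j(b)\ge4$ and $Q_{\{j\}}\ge q_{G'}$. The second is (3) with $p_h(a)\le1$ and $Q_h\ge q_{G'}$, and is trivial if $h$ is empty. The third is (3) with $Q_g\ge q_G$. The fourth is (4), since the split costs less than $\xi$.

Add the four lines. Since $u_g=u_j+u_h$ and $\lambda\ge2M-3$,

$$\frac d2-\xi\le\frac{\varepsilon}{q_G\,p_g(a)}+\frac{\lambda\varepsilon}{q_G}\le\frac{(1+\lambda)\,\varepsilon}{q_G\,p_{G(j)}(a)}.$$

Multiply by $2q_G\,p_{G(j)}(a)$ and sum over the $L$ partitions. ■

**Proof of Proposition 2.** For a game $\gamma_j$ and nonempty sets of actions $S_1,S_2$, consider all $(\sigma,\eta)$ with $\eta\in[0,1]$ such that, for both players, $\sigma^i$ is supported in $S_i$ and every action in $S_i$ has loss at most $\eta$ against $\sigma^{-i}$. These conditions are linear, so they define a polytope. Its points with $\eta=0$ are Nash equilibria. Let $2\bar\xi$ be the least positive value of $\eta$ at a vertex of any of these finitely many polytopes.

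Let $\xi<\bar\xi$ and let $\sigma$ be limit play in $\gamma_j$. By Proposition 1, $(\sigma,2\xi)$ lies in the polytope given by the supports of $\sigma$. Write it as a convex combination of vertices. Those with $\eta>0$ have total weight $\alpha\le\xi/\bar\xi<1$. The others average to a point of the polytope with $\eta=0$, which gives $\nu$. ■

## B Appendix: Proofs from Section 3.2

From now on $J=2$, $C=\{1,2\}$, and $q$ is the probability of the fine partition. For each player put

$$W=\bar V+\lambda\varepsilon\log\big(q(1-q)\big)+\varepsilon\sum_{g,a}\log p_g(a).$$

On each of her simplices, (1)–(2) take the form

$$\dot x_k=x_k\Big(\partial_kW-\sum_lx_l\,\partial_lW\Big).\tag{5}$$

For a simplex described by one probability $x$, this reads $\dot x=x(1-x)\,\partial_xW$.

**Proof of Claim 1.** The players do not interact, so consider one of them. By (5), $\dot W$ is a sum of variances and is positive away from restpoints.

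For fixed $q$, the function $W$ is strictly concave in $p$. Its maximizer $p(q)$ satisfies (3) and is analytic in $q$. Restpoints correspond to critical points of $\phi(q)=W(q,p(q))$. These are isolated, because $\phi$ is analytic and tends to $-\infty$ at $0$. A local maximum of $\phi$ thus gives an isolated restpoint that is a strict local maximum of $W$. By Lyapunov's theorem it is asymptotically stable.

Fix $t>0$ and set $q=\varepsilon t$. Then $p_j$ maximizes $\sum_a\big(t\,u_j(a)p_j(a)+\log p_j(a)\big)$, so it does not depend on $\varepsilon$ or $c$. As $\varepsilon\to0$ we have $p_C(1)\to1$, uniformly for $q\le\varepsilon t$, since $\eta<1$. The envelope theorem gives

$$\phi'(q)=v_1+v_2-v_C-c+\frac{\lambda\varepsilon}q-\frac{\lambda\varepsilon}{1-q}.$$

Hence, by (3),

$$\lim_{\varepsilon\to0}t\,\phi'(\varepsilon t)=\Big[\lambda-2M+\frac1{p_1(1)}+\frac1{p_2(1)}\Big]-tc.$$

If $\eta=0$ and $t\to\infty$, then $p_1(1)\to1$ and $p_2(1)\to1/2$, so the bracket tends to $\lambda-2M+3<0$. Fix $t$ large, and then $\eta>0$ small, so that the bracket is negative. For all small $\varepsilon$ we get $\phi'(\varepsilon t)<0$, so $\phi$ has a local maximum in $(0,\varepsilon t)$. At these stable restpoints $q\to0$ and $p_C(1)\to1$. ■

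**Proof of Claim 2.** Parts (i) and (ii) hold for any $n$, any frequencies and small $c$.

*(i) The restpoint.* Describe each player by $q$ and $(y_1,y_2,y_3)=(p_1(T),p_2(H),p_C(T))$. She plays $T$ in $\gamma_2$ with probability $s=q(1-y_2)+(1-q)y_3$. Put

$$e=u_2(T)-u_2(H)=\pm nf_2(s^{-i}-\theta),$$

with the plus sign for player 1. Up to terms that do not involve her own state,

$$\bar V=q(e-c)-\sum_kr_ky_k,\qquad (r_1,r_2,r_3)=\big(qf_1,\ qe,\ (1-q)(f_1-e)\big).$$

Substitute $y_k=\varepsilon w_k$. The system is polynomial in $(q,w,\varepsilon)$. At $\varepsilon=0$ we have $s=q$ and

$$\dot q=q(1-q)(e-c),\qquad \dot w_k=1-r_kw_k.\tag{6}$$

This system has a restpoint with $e=c$, $q=\theta\mp c/(nf_2)$ and $w_k=1/r_k>0$. Its Jacobian is block triangular. The eigenvalues are the six numbers $-r_k$ and a simple pair $\pm\mathrm i\omega$, where $\omega^2=n^2f_2^2\prod_iq^i(1-q^i)$.

The implicit function theorem continues this restpoint, locally uniquely, to small $\varepsilon>0$. The limit play is as claimed. Stability depends only on the real part of the eigenvalue $\mu$ near $\mathrm i\omega$.

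*(ii) The sign of $\operatorname{Re}\mu$.* Choose an eigenvector $(\delta q,\delta w)$ continuously in $\varepsilon$. Write $z=\delta q$ and $\zeta_k=\delta w_k/w_k=\delta y_k/y_k$. Put

$$b_k=\frac{\partial_qr_k}{r_k},\qquad\text{so that}\qquad b=\Big(\frac1q,\ \frac1q,\ -\frac1{1-q}\Big).$$

At $\varepsilon=0$, linearizing (6) gives $\mu z=q(1-q)\,\delta e$ and $(\mu+r_k)\zeta_k=-\delta r_k$. Hence $z\ne0$ for both players, and

$$\zeta_1+b_1z=\frac{\mu z}{\mu+r_1}\cdot\frac1q,\qquad \zeta_k+b_kz=\frac{\mu z}{\mu+r_k}\Big(\frac1q-\frac1{1-q}\Big)\quad(k=2,3).\tag{7}$$

For $\varepsilon>0$, (5) gives $\mu\,\delta x/(x(1-x))=\delta(\partial_xW)$ for each of the eight coordinates $x$ among the $q$ and $y_k$. Multiply by $\overline{\delta x}$, sum, and take real parts. Both games are constant-sum, so the mixed derivatives of the two functions $W$ across players are opposite, and these terms cancel. Thus $\operatorname{Re}\mu$ has the sign of the sum of the two players' Hessian forms in their own variables.

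Since $r_ky_k/\varepsilon\to1$, each Hessian form divided by $\varepsilon$ tends to

$$-\lambda\Big(\frac1{q^2}+\frac1{(1-q)^2}\Big)|z|^2-\sum_k\Big(|\zeta_k|^2+2b_k\operatorname{Re}(\bar z\zeta_k)\Big).$$

Complete the squares and use (7). With $\tau_k=\omega^2/(\omega^2+r_k^2)$, the limit equals $B|z|^2$, where

$$B=\frac{2-\lambda-\tau_1}{q^2}+\frac{1-\lambda}{(1-q)^2}-\Big(\frac1q-\frac1{1-q}\Big)^2(\tau_2+\tau_3).\tag{8}$$

For small $\varepsilon$ the restpoint is therefore asymptotically stable if $B<0$ for both players, and unstable if $B>0$ for both.

*(iii) The case $n=6$.* As $c\to0$ we have $q\to5/6$, $\omega\to5f_2/6$, $r_2\to0$ and $r_3\to f_1/6$. So $\tau_2\to1$, and $\lim\tau_3\ge25/26$ because $f_1\le f_2$. For every $\lambda>0$,

$$\lim_{c\to0}B\le\frac{72}{25}+36-\Big(\frac{24}5\Big)^2\,\frac{51}{26}<0.\qquad■$$

## C Appendix: Proofs from Section 4

**Proof of Claim 3.** We keep the notation of the previous proof. For $n=2$ and $\lambda=1$, (8) tends to $4f_1^2/(f_1^2+f_2^2)>0$ as $c\to0$. So the restpoints constructed there are unstable. It remains to exclude others.

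Take any convergent sequence of restpoints with $\varepsilon\to0$, and mark limits by a star. Let $\xi$ be small. Since $d_1(T)=f_1>2\xi$, Proposition 1 gives $(1-q)y_3\to0$. By Proposition 2, $s^*$ is close to $1/2$ for both players. Hence $e^*<f_1$ and $q^*(1-y_2^*)=s^*\in(0,1)$.

The restpoint equations are $r_ky_k=\varepsilon(1-2y_k)/(1-y_k)\le\varepsilon$ and

$$e(1-y_2)=c+f_1y_1+\frac{\varepsilon-r_3y_3}{1-q}-\frac\varepsilon q.$$

They give $e^*\ge c$, so $r_2^*>0$, $y_2^*=0$ and $q^*=s^*\in(0,1)$. Now all $r_k^*$ are positive. Therefore $w_k\to1/r_k^*$ and $e^*=c$. By local uniqueness, the sequence eventually lies on the unstable branch. ■

**Proof of Proposition 3.** *(i) The restpoint.* Put $q=\varepsilon t$. Collect $(p_C,t)$ of both players in $X$, and $(p_1,p_2)$ in $Y$. The system becomes $\dot X=F$, $\dot Y=\varepsilon D$, with $F$ and $D$ polynomial in $(X,Y,\varepsilon)$. At $\varepsilon=0$ the variables $p_C$ follow the replicator dynamics of the average game. With $\rho=v_C-v_1-v_2$, the other components are

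$$\dot t=\lambda-t(c+\rho),\qquad D_{ja}=t\,p_j(a)\big(u_j(a)-v_j\big)+1-Mp_j(a).$$

So $F$ vanishes at $p_C=\hat\sigma$ and $t=\lambda/(c+\rho)$, where now $\rho=\sum_{j,a}d_j(a)p_j(a)\ge0$. There $F_X$ is block triangular. Its eigenvalues are negative, except for a simple pair $\pm\mathrm i\omega$ in case (b).

Substituting these values turns $D$ into the field (5), with $W$ replaced for each player by

$$\Phi=\sum_{j,a}\log p_j(a)-\lambda\log(c+\rho).$$

Choose $Y$ to maximize these functions. Then $1/p_j(a)-t\,d_j(a)$ is independent of $a$, and it is positive because some action has zero loss. The numbers $\alpha_{ja}=t\,d_j(a)p_j(a)$ thus lie in $[0,1)$, and $\sum\alpha_{ja}^2\le t\rho<\lambda$. By Cauchy–Schwarz, the second derivative of $\Phi$ in a nonzero direction $(p_j(a)\zeta_{ja})$ satisfies

$$-\sum\zeta_{ja}^2+\frac1\lambda\Big(\sum\alpha_{ja}\zeta_{ja}\Big)^2<0.$$

Hence $R=D_Y-D_XF_X^{-1}F_Y$ is the product of a positive definite and a negative definite symmetric matrix, and has negative eigenvalues.

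The implicit function theorem now solves $F=D=0$ for small $\varepsilon>0$. The solution lies in the state space, since in case (a) equation (1) gives $p_C(a)\sim\varepsilon/(d_1(a)+d_2(a))>0$ for actions not used by $\hat\sigma$. The Jacobian $\mathcal J$ of the system has $\dim X$ eigenvalues tending to those of $F_X$. The others, divided by $\varepsilon$, tend to those of $R$, because as polynomials in $\nu$

$$\varepsilon^{-\dim Y}\det(\mathcal J-\varepsilon\nu I)\to\det F_X\,\det(R-\nu I).$$

This proves case (a).

*(ii) The remaining pair in case (b).* Identify a mixed action with the probability of action 1. Then $u_j(1)-u_j(2)=\kappa_j(\sigma_j^{-i}-\hat\sigma^{-i})$ for constants $\kappa_j$, and $K=\kappa_1+\kappa_2$ has opposite signs for the two players. At $\varepsilon=0$ all losses vanish, so $p_1=p_2=1/2$. Put $m=\hat\sigma(1-\hat\sigma)$ and $\beta=1/2-\hat\sigma$.

Take a smooth eigenvector for $\mu=\mathrm i\omega+O(\varepsilon)$ and write $z=\delta p_C$. Then $\delta Y=O(\varepsilon)$. At $\varepsilon=0$ both $z^i$ are nonzero, and

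$$\mu z^i=mKz^{-i},\qquad(\mu+c)\,\delta t=t\beta Kz^{-i}.$$

Since $\sigma_j=p_C+\varepsilon t(p_j-p_C)$, it follows for both games that

$$\delta\sigma_j=(1-\varepsilon t)\Big(1+\varepsilon\,\frac{t\beta^2}{m}\,\frac{\mu}{\mu+c}\Big)z+O(\varepsilon^2).$$

At the restpoint $u_C(1)-u_C(2)=O(\varepsilon)$. Linearizing (5) for $p_C$ therefore gives

$$(\mu+\varepsilon a_i)\,z^i=k_i\Big(1+\varepsilon b_i\frac\mu{\mu+c}\Big)z^{-i}+O(\varepsilon^2),$$

with constants $a_i>0$ (from the logarithmic term) and $b_i\ge0$, and real $k_i$ satisfying $k_1k_2=-\omega^2+O(\varepsilon)$. Multiply the two equations, cancel the $z^i$, and take imaginary parts:

$$2\operatorname{Re}\mu=-\varepsilon\Big(a_1+a_2+(b_1+b_2)\frac{c\,\omega^2}{c^2+\omega^2}\Big)+O(\varepsilon^2).$$

This is negative for small $\varepsilon$. ■
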